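# Conjugate Direction Tracking: An Exact Condition for Convergence, with Tight Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which update rules make the distributed conjugate gradient method DC-Grad of Shorinwa and Schwager converge. We consider all scale- and rotation-invariant rules that use two consecutive local gradients and are bounded by a constant below one. Such rules admit a safe step-size *if and only if* they share one value when the gradient does not change, and deviate from it at most linearly in the relative change of the gradient. Under this condition, all agents converge to one minimizer of any smooth convex problem that has one, at the last-iterate rate $o(1/k)$, with uncoordinated time-varying step-sizes and without coercivity. Under quadratic growth the convergence is linear, and we prove matching lower bounds for every such rule. In particular, the Fletcher–Reeves and Polak–Ribière schemes converge exactly when they are truncated below one, while the Hestenes–Stiefel scheme fails at every truncation level.

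## I. INTRODUCTION

In sensor networks, robot teams and distributed learning, a group of agents must often minimize a sum of private objectives by exchanging messages with their neighbors. Nonlinear conjugate gradient (CG) methods are attractive in this setting because they need only gradients and little memory. However, their update parameter is built from the gradient of the joint objective, which no agent can evaluate.

Shorinwa and Schwager [1] proposed DC-Grad to overcome this obstacle. Each agent forms a conjugate direction from its own gradients, with its own parameters, and the network tracks the average direction. Their main theorems assert agreement and convergence of the objective value for smooth, convex, coercive objectives. They leave open the convergence rate and the reason why the method performs so much like DIGing-ATC. The assertions also need a correction, since DC-Grad can converge to a wrong point however small its parameters are (Section V).

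We identify the missing hypothesis, which we call *calmness*, and prove that it is necessary as well as sufficient. For calm rules we strengthen the conclusion of [1] to convergence of the iterates with an $o(1/k)$ error at every agent, and we remove coercivity. We also answer both open questions. With condition number $\kappa$ and spectral gap $\gamma$, the number of iterations per digit of accuracy is $O(\kappa/\gamma^2)$ with uncoordinated step-sizes. It is $O(\kappa+\sqrt\kappa/\gamma)$ with a common step-size and a positive semidefinite mixing matrix. For each fixed rule, both orders are tight. The method behaves like DIGing-ATC because it is DIGing-ATC with a summable perturbation of the gradients.

Finally, we settle the convergence of each classical scheme listed in [1], with or without truncation.

## II. RELATED WORK

In centralized optimization, Gilbert and Nocedal [3] introduced Property (∗), which requires the update parameter to be bounded, and small after a small step. Calmness is a quantitative relative of this property that allows a nonzero limit. Dai [4] proved that the centralized Polak–Ribière method converges with a constant step-size and no truncation. We show that this fails for DC-Grad with two agents.

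The closest work is by Wang, Wu and Zhang [2]. They point out that the proof in [1] needs the local directions to reach agreement, which generally does not happen. They also observe that a local Polak–Ribière parameter tends to zero. They then design a different method, NDCG, around one parameter formula that uses the tracked gradient. For nonconvex problems they prove an $O(1/k)$ bound on the best squared stationarity measure, with a common step-size that depends on the size and spectrum of the network. Tracking with one constant momentum parameter is analyzed in [13]. We know of no earlier valid convergence theorem for DC-Grad with locally computed parameters, nor of a necessary and sufficient condition on the update rule of a distributed CG method.

For gradient tracking with uncoordinated step-sizes, asymptotic convergence was proved in [5], and linear convergence under strong convexity in [6], [7]. The analyses of time-varying step-sizes in [8], [9] assume strongly convex local objectives. Network-independent step-sizes are known for NIDS [11] and for adapt-then-combine tracking with positive semidefinite weights [10]. Tian, Chai and Xu [12] found the exact worst-case rate of DIGing-ATC for a common step-size and strongly convex local objectives. Its time constant has order $\kappa/\gamma^2$ for small $\gamma$. We obtain this order for every calm rule, with time-varying uncoordinated step-sizes and only quadratic growth of the sum. Accelerated methods with coordinated parameters [14] are faster; our lower bounds concern DC-Grad only.

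Our proofs borrow the small-gain technique of [5], [6], the lower model of the objective used in [16], and the modal decomposition used in [12]. The $o(1/k)$ rate of centralized gradient descent is proved in [15].

## III. NOTATION AND PRELIMINARIES

We stack the variables of $N$ agents as the rows of an $N\times n$ matrix. We use $\langle A,B\rangle=\frac1N\operatorname{trace}(A^{\mathsf T}B)$ and the associated norm. A vector in $\mathbb R^n$ is identified with the matrix whose rows all equal it, which preserves norms. Let $J=\frac1N\mathbf 1\mathbf 1^{\mathsf T}$, $\bar B=JB$ and $\tilde B=B-\bar B$. For a sequence $u^k$, let $\Delta u^k=u^{k+1}-u^k$.

If $h$ is convex and $L$-smooth, then $D_h(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle$ satisfies [17, Thm. 2.1.5]

$$\tfrac1{2L}\|\nabla h(x')-\nabla h(x)\|^2\le D_h(x',x)\le\tfrac L2\|x'-x\|^2.\tag{1}$$

In particular, $\langle\nabla h(x')-\nabla h(x),x'-x\rangle\ge\frac1L\|\nabla h(x')-\nabla h(x)\|^2$.

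As in [1], the mixing matrix need not be symmetric.

**Assumption 1.** $W\mathbf 1=\mathbf 1$, $\mathbf 1^{\mathsf T}W=\mathbf 1^{\mathsf T}$, and $M=W-J$ has spectral norm $\lambda<1$. We write $\gamma=1-\lambda$.

## IV. PROBLEM FORMULATION AND CONJUGATE UPDATE RULES

The agents solve

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1N\sum_{i=1}^Nf_i(x).\tag{2}$$

**Assumption 2.** Each $f_i$ is convex and $L$-smooth, and the solution set $X^\star$ of (2) is nonempty.

Let $f^\star$ be the optimal value. We say that $f$ has *quadratic growth* if $f(x)-f^\star\ge\frac\mu2\operatorname{dist}(x,X^\star)^2$ for all $x$, with $0<\mu\le L$. We then write $\kappa=L/\mu$.

For consecutive gradients $g,g'$ and previous direction $s$, the classical update parameters are

$$\beta_{FR}=\frac{\|g'\|^2}{\|g\|^2},\qquad\beta_{PR}=\frac{\langle g'-g,g'\rangle}{\|g\|^2},\qquad\beta_{HS}=\frac{\langle g'-g,g'\rangle}{\langle g'-g,s\rangle}.\tag{3}$$

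**Definition 1 (Update Rule).** An update rule is a real function $\phi(g,g')$ of two vectors of equal dimension, with $\sup|\phi|<1$. It must be unchanged when both vectors are multiplied by the same nonzero scalar or mapped by the same linear isometry. Its *rest value* is $\beta_\circ=\phi(g,g)$, which is the same for all $g\ne0$.

**Definition 2 (Calmness).** The rule is calm if there is a constant $C$ such that, for all $g,g'$,

$$|\phi(g,g')-\beta_\circ|\,\|g\|\le C\|g'-g\|.\tag{4}$$

No continuity is assumed, so rules with restart tests are included.

## V. DISTRIBUTED CONJUGATE GRADIENT METHOD

Let $g(x)$ have rows $\nabla f_i(x_i)$, and put $g^k=g(x^k)$ and $y^k=\Delta g^k$. Let $\alpha^k$ and $\beta^k$ be the diagonal matrices of local step-sizes and update parameters. DC-Grad [1] is

$$\begin{aligned}x^{k+1}&=W(x^k+\alpha^kz^k),\\ s^{k+1}&=-g^{k+1}+\beta^ks^k,\\ z^{k+1}&=W(z^k+\Delta s^k),\end{aligned}\tag{5}$$

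initialized with $z^0=s^0=-g^0$. An agent with rule $\phi_i$ sets $\beta_i^k=\phi_i(g_i^k,g_i^{k+1})$. Our convergence results hold for every initial state with $\bar z^0=\bar s^0$.

Small parameters alone do not ensure convergence. Take $N=2$, $n=1$, $W=J$, a common constant step-size, and rules with rest values $b_1\ne b_2$, for instance constant rules. Let $f_1,f_2$ be linear with slopes $1-b_1$ and $b_2-1$. Then $\bar s^k=(b_1^{k+1}-b_2^{k+1})/2$ is summable, so the iterates converge, although $f'=(b_2-b_1)/2\ne0$. Now add $\frac L2\operatorname{dist}(\cdot,I)^2$ to both functions, where $I$ is a bounded interval containing the iterates. The objectives become coercive and the run is unchanged. Hence Theorems 1 and 2 of [1] need a further hypothesis.

**Assumption 3.** There are constants $C\ge0$ and $|\beta_\circ|\le\beta_{\max}<1$ such that, for all $i,k$,
$$|\beta_i^k|\le\beta_{\max},\qquad|\beta_i^k-\beta_\circ|\,\|g_i^k\|\le C\|y_i^k\|.$$
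We write $K=(1+C)/(1-\beta_{\max})$.

This holds when the agents use calm rules with one rest value. An agent can also enforce it for any formula by projecting its parameter onto an interval.

**Assumption 4.** The diagonal entries of $A^k=\alpha^k/(1-\beta_\circ)$ lie in $[0,a]$, and their mean $a_k$ is at least $a/r$, where $a>0$ and $r\ge1$.

Define $e^k=(1-\beta_\circ)s^k+g^k$ and $v^k=(1-\beta_\circ)z^k$. Since $\bar z^k=\bar s^k$ for all $k$, (5) becomes

$$x^{k+1}=W(x^k+A^kv^k),\qquad v^{k+1}=W(v^k-y^k+\Delta e^k),\qquad\bar v^k=\bar e^k-\bar g^k,\tag{6}$$

$$e^{k+1}=\beta^ke^k+\beta_\circ y^k-(\beta^k-\beta_\circ I)g^k.\tag{7}$$

Thus DC-Grad is DIGing-ATC with step-sizes $A^k$, run on the perturbed gradients $g^k-e^k$.

## VI. CONVERGENCE ANALYSIS

Assumptions 1–4 are in force through Theorem 3. We consider two regimes.

- **(U)** Uncoordinated, time-varying step-sizes with $aL\le\gamma^2/(310Kr)$.
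- **(P)** A symmetric positive semidefinite $W$ and $A^k=aI$, with the network-independent bound $aL\le1/(10K^2)$.

Let $p^k=\nabla f(\bar x^k)$, $F_k=f(\bar x^k)-f^\star$ and
$$R_k=\|p^k\|+\|\bar g^k\|+\|v^k\|+\|\tilde x^k\|+\|y^k\|+\|e^k\|.$$
For $0\le\eta\le\frac12\min\{\gamma,1/K\}$, an *$\eta$-weight* is a positive, bounded, nondecreasing sequence with $w_k\ge(1-\eta)^2w_{k+1}$. Note that $w_k-w_{k-1}\le2\eta w_k$. Put
$$\|u\|_w^2=\sum_{k=0}^Tw_k\|u^k\|^2,\qquad\mathcal F_w=\sum_{k\ge1}(w_k-w_{k-1})F_k,$$
with $T=\infty$ unless stated otherwise. In bounds on sequences, constants in $O(\cdot)$ may depend on the problem, the parameters, $\eta$, $w_0$ and a bound on the initial state. They do not depend on $T$ or otherwise on $w$.

**Lemma 1.** For every $\eta$-weight and every $T\le\infty$, the following hold up to additive terms $O(1)$:

$$\begin{gathered}\|e\|_w\le2K\|y\|_w,\qquad\|\tilde v\|_w\le\tfrac{10K}\gamma\|y\|_w,\qquad\|v+\bar g\|_w\le\tfrac{12K}\gamma\|y\|_w,\\ \|\tilde x\|_w\le\tfrac{2a}\gamma\|v\|_w,\qquad\|y\|_w\le\tfrac{5aL}\gamma\|v\|_w.\end{gathered}\tag{8}$$

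If $A^k=aI$, then $\tilde v$ may replace $v$ in the bound on $\tilde x$.

*Proof.* See Appendix A.

**Lemma 2.** Under (U) or (P), $\sum_kR_k^2<\infty$. Further, there is $\eta>0$ such that every $\eta$-weight satisfies

$$\|R\|_w^2=O(1+\mathcal F_w).\tag{9}$$

*Proof.* See Appendix B.

Under (U), the proof uses only smoothness and a lower bound on $f$, so it also covers nonconvex problems. The next theorem is the corrected form of the theorems of [1], without coercivity.

**Theorem 1 (Agreement).** Under (U) or (P), the sequences $\tilde x^k$, $z^k$ and $\bar g^k$ tend to zero. The values $f(\bar x^k)$, $f(x_i^k)$ and $\frac1N\sum_if_i(x_i^k)$ tend to $f^\star$. For any $x^\star\in X^\star$,
$$s_i^k\to-\nabla f_i(x^\star)/(1-\beta_\circ).$$

*Proof.* See Appendix C.

In particular, the local directions reach agreement only if every $f_i$ is minimized at $x^\star$.

**Theorem 2 (Convergence of the Iterates).** There is $c_0=c_0(N,\lambda,r,K)>0$ with the following property. Under (P), or under (U) with $aL\le c_0$, all $x_i^k$ converge to one point $x^\infty\in X^\star$, and
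$$\max_if(x_i^k)-f^\star=o(1/k),\qquad\sum_kkR_k^2<\infty,\qquad\sum_k\|e^k\|<\infty.$$

*Proof.* See Appendix D.

The last bound, together with (6), explains the similarity to DIGing-ATC.

**Theorem 3 (Linear Convergence).** Suppose that $f$ has quadratic growth. Then $R_k+\|x^k-x^\infty\|=O((1-\eta)^k)$ for some $x^\infty\in X^\star$, where
$$\eta=\frac{a\mu}{16r}\ \text{ under (U)},\qquad\eta=c_1\min\Big\{a\mu,\frac{\gamma^2}{K^2aL}\Big\}\ \text{ under (P)},$$
and $c_1>0$ is an absolute constant.

*Proof.* See Appendix E.

Up to absolute constants, the largest step-size in (U) gives $1/\eta=Kr^2\kappa/\gamma^2$. In (P), the choice $aL=\min\{1/(10K^2),\gamma\sqrt\kappa/K\}$ gives $1/\eta=K^2\kappa+K\sqrt\kappa/\gamma$. No fixed calm rule improves these orders in $\kappa$ and $\gamma$.

**Theorem 4 (Tightness).** Let $N\ge2$ and let $W$ be symmetric. Let all agents use one calm rule and one constant step-size $\alpha>0$. Suppose that $\rho\in(0,1)$ and that $R_k=O(\rho^k)$ on every problem satisfying Assumption 2 with quadratic growth $\mu$, uniformly over bounded sets of initial states with $\bar z^0=\bar s^0$. Then $\tau=1/(1-\rho)$ satisfies:

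1. $\tau\ge(1-\beta_\circ)\kappa/8$;
2. $\tau\ge\lambda\sqrt{\kappa/6}\,/\gamma$, if $\lambda$ is an eigenvalue of $W$;
3. $\tau\ge(1-\beta_\circ)\lambda^2\kappa/(2\gamma^2)$, if $-\lambda$ is an eigenvalue of $W$.

*Proof.* See Appendix F.

So the best time constant is $\Theta(\kappa+\sqrt\kappa/\gamma)$ on every positive semidefinite network, with constants depending only on the rule.

It remains to show that calmness is needed. Call a finite nonempty set $\Phi$ of update rules *safe* if, for every $W$ satisfying Assumption 1 and every $L$, some common constant step-size $\alpha>0$ guarantees $\tilde x^k\to0$ and $f(\bar x^k)\to f^\star$. The guarantee must cover all convex, coercive, $L$-smooth objectives, all assignments of rules from $\Phi$ to the agents, and all $x^0$, with $z^0=s^0=-g^0$. This asks for less than is asserted in [1].

**Theorem 5 (Characterization).** $\Phi$ is safe if and only if its rules are all calm and have the same rest value. For each rule that is not calm, there is a fixed network on which, for every $\alpha>0$ and $L>0$, agreement fails for some two-dimensional problem.

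*Proof.* See Appendix G.

The mixing matrix in this last statement is nonnegative and doubly stochastic, but not symmetric.

## VII. THE CLASSICAL SCHEMES

We now examine the schemes (3), projected onto $[-\beta_{\max},\beta_{\max}]$ or $[0,\beta_{\max}]$. In this section $0<\beta_{\max}\le\infty$, so the untruncated schemes and $\max\{0,\beta_{PR}\}$ are included. We set $\beta=0$ when a denominator vanishes. Table I summarizes what we prove below.

**Table I.** Safety of DC-Grad with the classical schemes.

| Scheme | $\beta_{\max}<1$ | $1\le\beta_{\max}\le\infty$ |
|---|---|---|
| Fletcher–Reeves | safe; Theorems 1–4 apply | not safe (periodic orbit) |
| Polak–Ribière | safe; Theorems 1–4 apply | not safe (wrong limit) |
| Hestenes–Stiefel | not safe (no agreement) | not safe (no agreement) |

### A. Fletcher–Reeves

Let $t=\|g'-g\|/\|g\|$. Then $\beta_{FR}\ge1-2t$. For $\beta_{\max}<1$, the truncated rule is therefore calm, with $\beta_\circ=\beta_{\max}$ and $C=2$.

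Failure without truncation is known even for one agent (see [2, Sec. 2.1]). The following example covers all $\beta_{\max}\ge1$. Give every agent the scalar Huber function whose derivative is $Lx$ clipped to $[-1,1]$. Start all agents at $x^0=\alpha m^2/2$, with an integer $m\ge2/(\alpha L)$. As long as all iterates satisfy $|x^k|\ge1/L$, we have $\beta=1$ and
$$x^{k+1}-2x^k+x^{k-1}=-\alpha\operatorname{sign}x^k,\qquad x^{-1}=x^0.$$
Hence $x^k=\frac\alpha2(m^2-k(k+1))$ for $k\le m$, and $x^{m-1}=-x^m=\alpha m/2$. The recurrence is odd and reversible, so $x^{2m-1-k}=-x^k$ for $-1\le k\le m$. The run is therefore periodic, with $|x^k|\ge1/L$ throughout.

### B. Polak–Ribière

For $\beta_{\max}<1$, the truncated value has modulus at most $\min\{1,t+t^2\}\le2t$. The rule is calm, with $\beta_\circ=0$ and $C=2$.

Now let $\beta_{\max}\ge1$ and fix any $\alpha,L>0$. Take $n=1$ and $W=\frac16\begin{pmatrix}1&5\\5&1\end{pmatrix}$, whose second eigenvalue is $-\omega=-2/3$. Let $\varrho=(\sqrt5-1)/2<\omega$, so that $\varrho^2+\varrho=1$. We prescribe the gradients $g_1^k=(-\varrho)^k$ and $g_2^k=-\varrho$, and then construct objectives that produce them.

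These gradients give $\beta_1^k=1$ and $\beta_2^k=0$. Hence $s_1^k=-\varrho-\varrho^2(-\varrho)^k$ and $s_2^k=\varrho$. Since $\bar s^k$ is a multiple of $(-\varrho)^k$, so is $\bar x^k$ for a suitable $\bar x^0$. Moreover, $\tilde z_1^{k+1}=-\omega(\tilde z_1^k+\frac\varrho2(-\varrho)^k)$, which gives
$$\tilde z_1^k=Z(-\omega)^k-B(-\varrho)^k,\qquad B=\frac{\omega\varrho}{2(\omega-\varrho)}>4,\qquad Z=B-\varrho-\frac{\varrho^2}2>0.$$
It follows that $x_1^k=(-1)^kt_k$ with $t_k=\omega^k(X+\alpha Zk)+c\varrho^k$. Here $X$ can be chosen freely through $\tilde x^0$, and $c$ does not depend on $X$.

For large $X$ we have $t_k-t_{k+2}\ge X\omega^k/2$ for all $k$, and $t_k\to0$. Let $f_1'$ interpolate the points $(x_1^k,g_1^k)$ linearly, with $f_1'(0)=0$ and constant extensions at both ends. This function is nondecreasing and $2/X$-Lipschitz. So $f_1$ is convex, coercive and $L$-smooth for large $X$. Let $f_2(x)=-\varrho x+\frac L2\operatorname{dist}(x,I)^2$, where the bounded interval $I$ contains all iterates. Both agents converge to $0$, but $f'(0)=-\varrho/2\ne0$.

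### C. Hestenes–Stiefel

At rest this scheme gives $\beta_\circ=0$. Suppose that an agent at rest sees the gradients $g,g',g$, where $\|g'\|=\|g\|$ and $g'\ne g$. The first change gives $\beta_{HS}=1$, so the agent uses $\beta'=\min\{1,\beta_{\max}\}$. At the second change, the numerator in (3) is $\|g'-g\|^2/2$ and the denominator is $(1-\beta')\|g'-g\|^2/2$. The agent therefore uses $\beta''=\beta_{\max}$ if $\beta_{\max}<1$, and $\beta''=0$ otherwise.

These values do not change as $g'\to g$, so the construction in Appendix G applies. It uses $\sup|\phi|<1$ only to bound $\beta',\beta''$ and the errors in (22). Here those errors are erased at the first iteration at rest, because $\beta_\circ=0$. Hence agreement can fail for every step-size.

## VIII. CONCLUSION

Among the rules of Definition 1, DC-Grad converges exactly for calm rules with a common rest value. For these rules we obtained convergence of the iterates, an $o(1/k)$ rate, and linear rates that are tight in the condition number and the spectral gap. We have not optimized the dependence on $K$ and $r$. It remains open whether $c_0$ can be made independent of $N$, and whether calmness is still necessary when only symmetric mixing matrices are allowed.

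## APPENDIX

### A. Proof of Lemma 1

Suppose that $\|u^{k+1}\|\le\theta\|u^k\|+\|b^k\|$ with $0\le\theta<1$ and $\eta\le(1-\theta)/2$. Let $u^+$ denote the sequence $u^{k+1}$. For finite $T$,
$$(1-\eta)\|u\|_w\le\|u^+\|_w+O(1),\qquad\|u^+\|_w\le\theta\|u\|_w+\|b\|_w.$$
Therefore

$$\max\{\|u\|_w,\|u^+\|_w\}\le\frac2{1-\theta}\|b\|_w+O(1),\tag{10}$$

and this extends to $T=\infty$ by taking limits.

By (7), $\|e^{k+1}\|\le\beta_{\max}\|e^k\|+(1+C)\|y^k\|$. So (10) gives the first bound in (8), for both $e$ and $e^+$. Consequently $\|\Delta e-y\|_w\le5K\|y\|_w+O(1)$. Applying (10) to
$$\tilde v^{k+1}=M(\tilde v^k+\Delta e^k-y^k),\qquad\tilde x^{k+1}=M(\tilde x^k+A^kv^k)$$
gives the second and fourth bounds. If $A^k=aI$, then $MA^kv^k=aM\tilde v^k$. The third bound follows from $v+\bar g=\tilde v+\bar e$. The fifth follows from
$$\|y^k\|\le L\|\Delta x^k\|\le L\big(a\|v^k\|+\|\tilde x^k\|+\|\tilde x^{k+1}\|\big).\qquad\blacksquare$$

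### B. Proof of Lemma 2

*Regime (U).* Let $T$ be finite. By (8) and $\|p^k-\bar g^k\|\le L\|\tilde x^k\|$,
$$\|v+p\|_w\le\frac{62KaL}{\gamma^2}\|v\|_w+O(1)\le\frac1{5r}\|v\|_w+O(1).$$
Hence $\|v\|_w\le\frac54\|p\|_w+O(1)$ and $\|v+p\|_w\le\frac1{4r}\|p\|_w+O(1)$. Also $\|R\|_w=O(1+\|p\|_w)$. Since $\Delta\bar x^k=JA^kv^k$, smoothness gives
$$F_{k+1}-F_k\le-\frac ar\|p^k\|^2+a\|p^k\|\|v^k+p^k\|+\frac{La^2}2\|v^k\|^2.$$
Multiply by $w_k$, sum by parts, and use $F_{T+1}\ge0$. This yields

$$\frac a{2r}\|p\|_w^2\le\mathcal F_w+O(1).\tag{11}$$

Letting $T\to\infty$ proves (9), and $w\equiv1$ gives $\sum R_k^2<\infty$.

*A lower model.* In either regime, define $\ell_k=\frac1N\sum_if_i(x_i^k)-\langle g^k,\tilde x^k\rangle-f^\star$. By (1), for every $x^\star\in X^\star$,

$$F_k-\tfrac L2\|\tilde x^k\|^2\le\ell_k\le\min\{F_k,\ \langle\bar g^k,\bar x^k-x^\star\rangle\}.\tag{12}$$

Convexity at the points $x_i^{k+1}$ gives $\ell_{k+1}-\ell_k\le\langle\bar g^{k+1},\Delta\bar x^k\rangle-\langle y^k,\tilde x^k\rangle$. Under (P) this reads

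$$\ell_{k+1}-\ell_k\le a\langle\bar g^k+\bar y^k,\bar e^k-\bar g^k\rangle-\langle y^k,\tilde x^k\rangle.\tag{13}$$

*Regime (P): dissipation.* Put $\delta^k=\Delta x^k$ and $\pi^k=av^k-\delta^k=(I-W)(x^k+av^k)$. Let $\Pi$ be the orthogonal projector onto the range of $W$, and let $\Lambda=W^\dagger-\Pi\succeq0$.

For $k\ge1$, the columns of $x^k$ and $v^k$ lie in that range. Multiplying (6) by $W^\dagger$ gives $\pi^k=\Lambda x^{k+1}$ and
$$a\Pi(\Delta e^k-y^k)=a(\Delta v^k+\Lambda v^{k+1})=\Delta\delta^k+2\Lambda\delta^{k+1}+\Lambda\pi^{k+1}.$$
Take the inner product with $\delta^{k+1}$, and use $\Lambda\succeq0$ and $\Lambda\delta^{k+1}=\Delta\pi^k$. With
$$V_k=\tfrac12\|\delta^k\|^2+\tfrac12\|\pi^k\|^2-a\langle e^k,\delta^k\rangle,$$
we obtain, for $k\ge1$,

$$\begin{aligned}V_{k+1}-V_k&\le-a\langle y^k,\delta^k\rangle-a\langle y^k+e^k,\Delta\delta^k\rangle-\tfrac12\|\Delta\delta^k\|^2\\&\le-\frac aL\|y^k\|^2+\frac{a^2}2\|y^k+e^k\|^2.\end{aligned}\tag{14}$$

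First take $w\equiv1$ and $T$ finite. Since $-V_{T+1}\le\frac{a^2}2\|e^+\|_w^2$, summing (14) gives
$$\frac aL\|y\|_w^2\le\frac{13}2a^2K^2\|y\|_w^2+O(1+\|y\|_w).$$
By (P), $y$ is square summable, and by (8) so are $e$, $\tilde v$ and $\tilde x$. Then $\ell_k$ is bounded below by (12), and summing (13) shows that $\bar g$ is square summable. Thus $\sum R_k^2<\infty$.

*Regime (P): weighted bounds.* Now let $T=\infty$, and let $c$ denote absolute constants. We have $\bar\pi^k=0$ and $\pi^{k+1}=W\pi^k+a(I-W)v^{k+1}$. Apply (10) in each eigenspace of $W$ with eigenvalue $\theta\le\lambda$, and use $\|v^+\|_w\le\|v\|_w$. This gives $\|\pi\|_w\le2a\|v\|_w+O(1)$, and hence $\|\delta\|_w\le3a\|v\|_w+O(1)$. In particular $V_k\to0$. Summing (14) by parts and using (8), we get

$$\begin{aligned}\|y\|_w^2&\le\frac{2L}a\sum_{k\ge1}(w_k-w_{k-1})|V_k|+O(1),\\ \sum_kw_k|V_k|&\le ca^2\Big(\|\bar g\|_w^2+\frac{K^2}{\gamma^2}\|y\|_w^2\Big)+O(1).\end{aligned}\tag{15}$$

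Suppose that $\vartheta=\eta aLK^2/\gamma^2$ is below a sufficiently small absolute constant. Since $w_k-w_{k-1}\le2\eta w_k$, (15) and (8) imply, up to terms $O(1)$,

$$\|y\|_w\le c\sqrt\vartheta\,\frac\gamma K\|\bar g\|_w,\qquad\|e\|_w\le c\sqrt\vartheta\,\|\bar g\|_w,\qquad\|\tilde x\|_w\le c\sqrt\vartheta\,\frac a\gamma\|\bar g\|_w.\tag{16}$$

The weighted sum of the right side of (13) is thus at most $-a(1-c\sqrt\vartheta)\|\bar g\|_w^2+O(1+\|\bar g\|_w)$. Sum the left side by parts, using $\ell_k\le F_k$ and $\liminf\ell_k\ge0$. We obtain

$$\frac a2\|\bar g\|_w^2\le\mathcal F_w+O(1).\tag{17}$$

Together with (8) and (16), this proves (9). ∎

### C. Proof of Theorem 1

Lemma 2 gives $R_k\to0$. Since $|F_{k+1}-F_k|=O(R_k^2)$, the sequence $F_k$ converges. Square summability gives $\|\bar x^k-x^\star\|=O(\sqrt k)$ and $\liminf\sqrt k\,\|p^k\|=0$. As $F_k\le\|p^k\|\|\bar x^k-x^\star\|$, the limit of $F_k$ is zero.

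By (1), $\|g(\bar x^k)-g(x^\star)\|^2\le2LF_k$. Hence $g^k\to g(x^\star)$, and $e^k\to0$ gives the limit of $s^k$. By (12), $\ell_k\to0$, so $\frac1N\sum_if_i(x_i^k)\to f^\star$. Finally, smoothness and $\|p^k\|^2\le2LF_k$ give

$$f(x_i^k)-f^\star\le2F_k+NL\|\tilde x^k\|^2.\tag{18}$$

This proves the remaining limit. ∎

### D. Proof of Theorem 2

Let $m=\lceil2r\sqrt N/\gamma\rceil$, take $\eta$ from Lemma 2, and fix $k_0\ge\max\{m,1/\eta\}$. For an integer $t$, let $w_k=k_0+\min\{k,t\}$. Both $w$ and $w^2$ are $\eta$-weights. We first show that, uniformly in $t$,

$$\|y\|_{w^2}=O(1+\|R\|_w).\tag{19}$$

Under (P), apply the first line of (15) to $w^2$ and the second to $w$, using $w_k^2-w_{k-1}^2\le2w_k$.

*Proof of (19) under (U).* Let $c'$ denote constants depending only on $N,\lambda,r,K$. Put $\hat g^k=g(\bar x^k)$ and
$$Y=\|g-\hat g\|_{w^2}+\|\Delta\hat g\|_{w^2}.$$
This is finite by Lemma 2. We have $\|y\|_{w^2}\le2Y$, and the $w^2$-norms of $\Delta p$ and $\bar g-p$ are at most $Y$.

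Call a sequence *minor* if its $w^2$-norm is at most $c'aY+O(1)$. Shifts by at most $m$ preserve this property, because $w_{k+m}\le2w_k$. The sequences $a\Delta p$ and $a(v+p)$ are minor, the latter by (8). So is $\Delta\bar x^k+a_kp^k=JA^k(v^k+p^k)$. With $\tau_k=a_k+\dots+a_{k+m-1}\in[ma/r,ma]$, it follows that
$$b_+^k=\bar x^{k+m}-\bar x^k+\tau_kp^k,\qquad b_-^k=\bar x^{k-m}-\bar x^k-\tau_{k-m}p^k$$
are minor, the second being defined for $k\ge m$.

Define $\chi^0=0$ and $\chi^{k+1}=M(\chi^k-A^k\mathbf 1)\in\mathbb R^N$. Then $|\chi_i^k|\le\sqrt Na/\gamma\le\tau_j/2$ for all $j$. The matrix $\zeta^k=\tilde x^k-\chi^k(p^k)^{\mathsf T}$ obeys
$$\zeta^{k+1}=M\zeta^k+MA^k(v^k+p^k)-\chi^{k+1}(\Delta p^k)^{\mathsf T},$$
so it is minor by (10).

For $k\ge m$, let $u_i$ stand for either $x_i^k$ or $\bar x^{k+1}$. Up to a minor term, $u_i-\bar x^k$ equals $\chi_i^kp^k$ or $-a_kp^k$, respectively. Choosing the sign separately for each $i$, we can therefore write
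$$u_i=\bar x^k+\theta_i(\bar x^{k\pm m}-\bar x^k)+b_i^k,\qquad0\le\theta_i\le\tfrac12,$$
with $b$ minor. So $u_i$ is a convex combination of $\bar x^{k\pm m}$ and $\bar x^k+b_i^k/(1-\theta_i)$. Convexity and (1) give
$$D_{f_i}(u_i,\bar x^k)\le\tfrac12D_{f_i}(\bar x^{k+m},\bar x^k)+\tfrac12D_{f_i}(\bar x^{k-m},\bar x^k)+L\|b_i^k\|^2.$$
Let $E_k=\langle p^{k+m}-p^k,\bar x^{k+m}-\bar x^k\rangle=D_f(\bar x^{k+m},\bar x^k)+D_f(\bar x^k,\bar x^{k+m})$. Average over $i$ and use the lower bound in (1):

$$\|g(u)-\hat g^k\|^2\le L(E_k+E_{k-m})+2L^2\|b^k\|^2.\tag{20}$$

Moreover,
$$0\le\frac{E_k}{\tau_k}=\frac{\|p^k\|^2-\|p^{k+m}\|^2}2+\frac{\|p^{k+m}-p^k\|^2}2+\frac{\langle p^{k+m}-p^k,b_+^k\rangle}{\tau_k}.$$
Since $\tau_k\le ma$ and $w_k^2-w_{k-m}^2\le2mw_k$, summation by parts gives
$$\sum_kw_k^2E_k\le c'aY^2+O(1+\|p\|_w^2).$$
Insert this in (20), for both choices of $u$. The result is
$$Y^2\le c'(aL+a^2L^2)Y^2+O(1+\|p\|_w^2).$$
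Choosing $c_0$ with $c'(c_0+c_0^2)\le\frac12$ proves (19).

*Convergence in both regimes.* Let $\xi^k=\Delta\bar x^k+a_k\bar g^k=JA^k(v^k+\bar g^k)$. Put $S_t=\sum_{k\le t}F_k$ and $\Xi_t=\sum_{k\le t}\|\xi^k\|$. Since $\mathcal F_w\le S_t$, (8), (9) and (19) give

$$\|R\|_w^2+\|\xi\|_{w^2}^2+\|e\|_{w^2}^2=O(1+S_t).\tag{21}$$

For $x^\star\in X^\star$, the distances $d_k=\|\bar x^k-x^\star\|$ satisfy, by (12),
$$d_{k+1}^2\le d_k^2-\frac{2a}rF_k+2d_k\|\xi^k\|+(aL+a^2)R_k^2.$$
Summing gives $\max_{k\le t+1}d_k=O(1+\Xi_t)$, and then $S_t=O(1+\Xi_t^2)$. For $1\le j<t$, the Cauchy–Schwarz inequality and (21) give
$$\Xi_t\le\Xi_j+j^{-1/2}\|\xi\|_{w^2}\le\Xi_j+j^{-1/2}O(1+\Xi_t).$$
Fixing a large $j$ shows that $\Xi_t$ and $S_t$ are bounded.

Hence $d_k$ is bounded, and the positive parts of the increments of $d_k^2$ are summable. So $d_k$ converges for every $x^\star\in X^\star$. The sequence $\bar x^k$ has a cluster point, which lies in $X^\star$ by Theorem 1. Taking it as $x^\star$ shows that $\bar x^k$ converges to it, and so does each $x_i^k$.

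Letting $t\to\infty$ in (21) gives $\sum kR_k^2<\infty$ and $\sum k^2\|e^k\|^2<\infty$. The latter implies $\sum\|e^k\|<\infty$. Finally,
$$F_k\le\sum_{j\ge k}|F_{j+1}-F_j|=O\Big(\sum_{j\ge k}R_j^2\Big)=o(1/k),$$
and (18) transfers this rate to every agent. ∎

### E. Proof of Theorem 3

Both values of $\eta$ are at most $\gamma/(2K)$. Under (P) this follows, for $c_1\le\frac12$, by bounding the minimum by the geometric mean. Take the $\eta$-weight $w_k=(1-\eta)^{-2\min\{k,t\}}$.

Under (U), convexity and quadratic growth give $F_k\le2\|p^k\|^2/\mu$. So $\mathcal F_w\le\frac a{4r}\|p\|_w^2$, and (11) gives $\|p\|_w=O(1)$.

Under (P), apply (12) with the minimizer nearest to $\bar x^k$. Young's inequality and quadratic growth give $F_k\le\frac2\mu\|\bar g^k\|^2+L\|\tilde x^k\|^2$. Since $\vartheta\le c_1$, (16) gives
$$\mathcal F_w\le a(4c_1+cc_1^2)\|\bar g\|_w^2+O(1).$$
For small $c_1$, (17) then gives $\|\bar g\|_w=O(1)$.

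In both cases $\|R\|_w=O(1)$ uniformly in $t$, so $R_k=O((1-\eta)^k)$. The claim about $x^k$ follows from $\|\Delta\bar x^k\|\le aR_k$. ∎

### F. Proof of Theorem 4

Take $n=2$ and $f_i(t,u)=\frac h2t^2+m_iu$, where $h\in\{\mu,L\}$, all $m_i\ne0$, and $\sum_im_i=0$. Let $X^k$ collect the first coordinates of $x^k,s^k,z^k$. Then $\|X^k\|=O(R_k)$. By calmness, $|\beta_i^k-\beta_\circ|\le C\|y_i^k\|/|m_i|=O(\|X^k\|)$. Hence
$$X^{k+1}=\mathcal AX^k+O(\|X^k\|^2),$$
where $\mathcal A$ is the linear iteration with $\beta=\beta_\circ$ on the subspace $\bar z=\bar s$.

We claim that the spectral radius $\rho_0$ of $\mathcal A$ is at most $\rho$. Suppose not. Choose $\rho_1\in(\rho_0,\rho_0/\rho)$ and a norm with $\|\mathcal A\|\le\rho_1$. Choose $\theta\in(0,1)$ with $\rho_1^{1+\theta}\rho^{1-\theta}<\rho_0$. Let $\nu\mathcal A=q\nu$ with $|q|=\rho_0$, and start from $X^0=\epsilon\hat X$, where $\nu\hat X\ne0$.

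By hypothesis, $\|X^k\|=O(\rho^k)$ uniformly in $\epsilon\in(0,1]$. So $\|X^{k+1}\|\le(\rho_1+O(\rho^k))\|X^k\|$, which gives $\|X^k\|=O(\epsilon\rho_1^k)$. Interpolating the two bounds yields $\sum_k\rho_0^{-k}\|X^k\|^2=O(\epsilon^{1+\theta})$. Therefore
$$0=\lim_kq^{-k}\nu X^k=\epsilon\,\nu\hat X+O(\epsilon^{1+\theta}),$$
which is false for small $\epsilon$. This proves the claim.

In an eigenbasis of $W$, the map $\mathcal A$ splits into blocks. The block of the means, and the block of an eigenvalue $\omega\ne1$, have characteristic polynomials
$$P_1(q)=(q-1)(q-\beta_\circ)+\alpha hq,\qquad P_\omega(q)=(q-\beta_\circ)(q-\omega)^2+\alpha h\omega^2q(q-1).$$
A real monic polynomial $P$ of degree $d$, with all roots of modulus at most $\rho$, satisfies $P'(1)/P(1)\le d\tau$ and $(-1)^dP(-1)>0$. Write $b=1-\beta_\circ$.

With $h=\mu$, $P_1$ gives $2\tau\ge b/(\alpha\mu)$. We combine this with three bounds for $h=L$. First, $P_1(-1)>0$ gives $\alpha L<4$, which proves item 1. Second, $P_\lambda$ gives $3\tau\ge\alpha L\lambda^2/(b\gamma^2)$, which proves item 2. Third, $P_{-\lambda}(-1)<0$ gives $\alpha L\lambda^2<\gamma^2$, which proves item 3. ∎

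### G. Proof of Theorem 5

Sufficiency follows from Theorem 1. The example in Section V excludes unequal rest values. Let $\phi$ be a rule that is not calm. We construct two agents that trigger each other forever: a tiny change in one agent's gradient causes a much larger change in its direction, and the network delivers that change to the other agent.

*Step 1: the pulse.* By invariance, there is a sequence of pairs $g,g'\in\mathbb R^2$, with $\|g\|=1$ and $y=g'-g\ne0$, such that $\|y\|/\delta\to0$. Here
$$\beta'=\phi(g,g'),\qquad\beta''=\phi(g',g),\qquad\delta=\max\{|\beta'-\beta_\circ|,|\beta''-\beta_\circ|\}.$$
The symbol $o(1)$ refers to this sequence. After passing to a subsequence, $(\beta'-\beta_\circ)/\delta\to d'$, $(\beta''-\beta_\circ)/\delta\to d''$ and $\beta''\to b$, with $\max\{|d'|,|d''|\}=1$. Define
$$\psi_j=0\ \ (j<0),\qquad\psi_0=d',\qquad\psi_1=bd'+d'',\qquad\psi_{j+1}=\beta_\circ\psi_j\ \ (j\ge1),$$
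and $h_j=\psi_j-\psi_{j-1}$. The sequence $\psi$ is not identically zero.

We claim that $h$ has a unique positive maximum or a unique negative minimum, at an index $j_*\in\{0,1,2\}$. By symmetry, assume $\psi_1\ge0$. If $\psi_1=0$, the only nonzero terms are $h_0=-h_1$. Otherwise $h_0+h_1>0$, $h_2<0$, and $|h_j|<|h_2|$ for $j>2$. The minimum is then unique unless $h_0$ or $h_1$ equals $h_2$. In that case the other of the two equals $\psi_1+|h_2|$ and is the unique maximum. Hence there are a sign $\varsigma$ and numbers $0<\theta_1<\theta_2$ with
$$\sup_{j\ne j_*}\varsigma h_j<\theta_1<\theta_2<\varsigma h_{j_*}.$$

*Step 2: the network.* Let $l\ge3$ and $\epsilon=1/(2l)$. Arrange $N=8l$ agents in $2l$ groups of four, indexed modulo $2l$. Let $S$ be the cyclic shift $(SX)_j=X_{j-1}$, and set
$$W=J+\tfrac\epsilon4\,S\otimes uu^{\mathsf T},\qquad u=(1,1,-1,-1)^{\mathsf T}.$$
This matrix is nonnegative and satisfies Assumption 1 with $\lambda=\epsilon$.

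*Step 3: the objectives.* Put $\hat y=y/\|y\|$ and
$$\Gamma=\frac{\alpha(l-1)\epsilon^l\delta}{2(1-\beta_\circ)}.$$
Let $H$ be a function whose derivative is $0$ below $\theta_1\Gamma$, is $\|y\|$ above $\theta_2\Gamma$, and is affine in between. In group $0$, the first agent has the objective $\langle g,x\rangle+H(\langle\hat y,x\rangle)$ and the second has $-\langle g,x\rangle$. Call $\langle\hat y,x\rangle/\Gamma$ the *reading* of the first agent. Its gradient is $g$ ("off") when the reading is at most $\theta_1$, and $g'$ ("on") when the reading is at least $\theta_2$.

Let $Q$ be $-\varsigma$ times a reflection that exchanges $g$ and $\hat y$. Thus $Qg=-\varsigma\hat y$ and $Q\hat y=-\varsigma g$. The first two agents of group $l$ have the objectives above composed with $Q^{\mathsf T}$, so the reading there is $\langle Q\hat y,x\rangle/\Gamma$. The first two agents of all other groups have zero objectives.

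The first two agents of group $l+1$ start at $\epsilon^{1-l}\Gamma\varsigma h_{j_*}\hat y$, and those of all other groups start at $0$. In each group, agents three and four mirror agents one and two: their objectives are $x\mapsto f_i(-x)$ and their initial points are negated.

By invariance of $\phi$, mirrored agents have opposite variables at all times. So all network means vanish. The first two agents of group $j$ share an iterate $X_j^k$. Let $\sigma_j^k$ be the sum of their directions. Then $\sigma^0=0$, and $\sigma_j^k=0$ unless $j\in\{0,l\}$. Solving the first and third lines of (5) gives
$$X^k=(\epsilon S)^kX^0+\frac\alpha2\sum_{i=2}^k(i-1)(\epsilon S)^i\Delta\sigma^{k-i}.$$

*Step 4: a self-sustaining schedule.* Let $D=l-1+j_*$. Prescribe that group $0$ is on exactly at the times $T_0=\{l-1+2jD:j\ge0\}$, and group $l$ exactly at the times $T_l=T_0+D$. We compute the resulting iterates and check that their readings reproduce this schedule. By induction on $k$, they are then the true iterates.

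Let $\varepsilon_l$ denote quantities that tend to zero as $l\to\infty$, uniformly in $k$, $\alpha$ and the pair. The first agent of group $0$ uses $\beta^{t-1}=\beta'$ and $\beta^t=\beta''$ for $t\in T_0$, and $\beta_\circ$ at all other times. The second agent's direction is $g(1-(\beta_\circ)^{k+1})/(1-\beta_\circ)$. Hence $\hat\sigma^k=-(1-\beta_\circ)\sigma_0^k/\delta$ satisfies, uniformly in $k$,

$$\hat\sigma^{k+1}=\beta^k\hat\sigma^k+\frac{\beta^k-\beta_\circ}\delta\big(1-(\beta_\circ)^{k+1}\big)g+o(1).\tag{22}$$

The pulses start at time $l-1$, are $2D$ apart, and decay geometrically. So $\sum_{t\in T_0}\psi_{k-t}\,g$ satisfies (22) up to a residual $\varepsilon_l+o(1)$. Since $\sup|\phi|<1$, it differs from $\hat\sigma^k$ by at most $\varepsilon_l+o(1)$. The same holds in group $l$, with $T_l$ and $Qg$.

Only multiples $i$ of $l$ contribute to $X_0^k$ and $X_l^k$. The terms with $i\ge2l$ total at most $\varepsilon_l\Gamma$. The initial point contributes $\varsigma h_{j_*}$ to the reading of group $0$ at time $l-1$, and at most $\varepsilon_l$ to any other reading. Up to an error $\varepsilon_l+o(1)$, the readings of groups $l$ and $0$ are therefore
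$$\sum_{t\in T_0}\varsigma h_{k-l+1-t}\qquad\text{and}\qquad\varsigma h_{j_*}\mathbb 1_{\{k=l-1\}}+\sum_{t\in T_l}\varsigma h_{k-l+1-t}.$$
In each sum, at most one index lies in $[0,2D)$, and the remaining terms total at most $\varepsilon_l$. The index $j_*$ occurs exactly when $k=t+D$. Also $T_0+D=T_l$ and $T_l+D=T_0\setminus\{l-1\}$.

Fix $l$ large, depending only on the rule. By the strict inequalities of Step 1, for every sufficiently late pair the readings exceed $\theta_2$ at the prescribed times and lie below $\theta_1$ at all other times. The schedule is thus reproduced.

*Step 5: regularity.* Given $\alpha$ and $L$, take the pair so late that also $\|y\|/((\theta_2-\theta_1)\Gamma)\le L/2$. All objectives are then convex and $L/2$-smooth. The iterates lie in some ball $B$ centered at the origin. Adding $\frac L4\operatorname{dist}(\cdot,B)^2$ to every objective makes it coercive and $L$-smooth without changing the run. We have $\bar x^k=0$ for all $k$, while $\|X_0^k\|\ge\theta_2\Gamma$ for every $k\in T_0$. Hence the agents do not reach agreement. ∎

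## REFERENCES

[1] O. Shorinwa and M. Schwager, "Distributed conjugate gradient method via conjugate direction tracking," arXiv:2309.12235, 2023.

[2] L. Wang, H. Wu, and H. Zhang, "Decentralized conjugate gradient and memoryless BFGS methods," arXiv:2409.07122, 2024.

[3] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM J. Optim.*, vol. 2, no. 1, 1992.

[4] Y.-H. Dai, "Convergence of conjugate gradient methods with constant stepsizes," *Optim. Methods Softw.*, vol. 26, no. 6, 2011.

[5] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *Proc. IEEE CDC*, 2015.

[6] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," arXiv:1609.05877, 2016.

[7] R. Xin, C. Xi, and U. A. Khan, "FROST – Fast row-stochastic optimization with uncoordinated step-sizes," arXiv:1803.09169, 2018.

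[8] G. Malaspina, D. Jakovetić, and N. Krejić, "Linear convergence rate analysis of a class of exact first-order distributed methods for weight-balanced time-varying networks and uncoordinated step sizes," arXiv:2007.08837, 2020.

[9] D. Ghaderyan and S. Werner, "AdGT: Decentralized gradient tracking with adaptive per-agent stepsizes," arXiv:2504.15196, 2025.

[10] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," arXiv:1909.06479, 2019.

[11] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, vol. 67, no. 17, 2019.

[12] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[13] Y. Takezawa et al., "Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data," arXiv:2209.15505, 2022.

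[14] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," in *Proc. NeurIPS*, 2020.

[15] C.-P. Lee and S. J. Wright, "First-order algorithms converge faster than O(1/k) on convex problems," arXiv:1812.08485, 2018.

[16] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, 2018.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
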